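# Diophantine Obstructions in the Conditional SAGE Positivstellensatz

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Jaini, Yu and Poupart proved that the Conditional SAGE hierarchy is complete for rational exponents over compact convex sets. They noted that the denominators of the rational halfspaces in their proof stand in the way of a bound on the level $p$. We show that this arithmetic obstacle is real, and we measure it.

First, consider a signomial whose exponents are integral except for one vector $\theta$, and include zero and the unit vectors. Suppose that it grows like $|x-x^*|^{2r}$, with $r\ge2$, away from an interior minimizer $x^*$. For rational $\theta$, the error of the hierarchy has order $p^{-r}$. If $1,\theta_1,\dots,\theta_n$ are rationally independent, the convergence exponent is exactly $\min\{r,\,3/2+1/\omega(\theta)\}$, where $\omega(\theta)$ is the Diophantine exponent of $\theta$.

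Second, we study the two-term certificates that the completeness proof produces, for every signomial and every compact convex set. Up to $O(1/p)$, their bound at level $p$ lies between the minima over the relaxations defined by rational halfspaces of heights of order $\sqrt{p/\log p}$ and $\sqrt{p\log p}$. Their error is $O(p^{-1/2})$ regardless of denominators, and this order cannot be improved.

## 1 Introduction

A *signomial* is a finite sum $f(x)=\sum_j c_j\exp(a_j\cdot x)$ with real coefficients $c_j$ and exponents $a_j\in\mathbb R^n$. Signomials describe the power laws that occur in engineering design, and minimizing one is hard in general. Lower bounds on the minimum come from certificates of nonnegativity. A signomial with a single negative term becomes convex after division by the exponential in that term, so its nonnegativity on a convex set can be tested by convex optimization. Sums of such signomials are the SAGE certificates of Chandrasekaran and Shah [4] and, over a convex set $\mathcal X$, the Conditional SAGE certificates of Murray, Chandrasekaran and Wierman [10].

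These certificates become stronger if $f$ is first multiplied by $w^p$, where $w(x)=\sum_j\exp(a_j\cdot x)$. Wang, Jaini, Yu and Poupart [13] proved that some level $p$ succeeds whenever the exponents are rational, $\mathcal X$ is compact and convex, and $f>0$ on $\mathcal X$. They describe $\mathcal X$ by rational halfspaces, turn each halfspace into an inequality between two monomials, and apply a theorem of Dickinson and Povh [6].

Two features of that argument matter here. Every summand of the resulting certificate has at most two terms. Also, the degrees of the monomials depend on the denominators of the halfspaces, which is the reason given in [13] for leaving the size of $p$ open. One might expect the denominators to be an artifact of the proof. We show that rational approximation determines the speed of the two-term certificates, and that it can determine the speed of the full hierarchy as well.

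## 2 Related Work and Contribution

For Pólya's theorem, Powers and Reznick [11] gave a level inversely proportional to the positivity margin. Delzell [5] showed that Pólya's theorem fails for irrational exponents. In contrast, Dressler and Murray [7] proved that Conditional SAGE remains complete on compact convex sets for arbitrary real exponents. Their theorem also rests on [6] and states no bound on the level. Heijmans-Kuryatnikova, Vera and Zuluaga [9] recently bounded the degrees of linear programming certificates on compact semialgebraic sets. Those bounds depend on the Łojasiewicz exponent and constant of a fixed polynomial description, so they do not control the effect of growing denominators.

This article makes two contributions. Theorem 5 determines the convergence exponent of the Conditional SAGE hierarchy for a class of problems, in any dimension, with a degenerate interior minimizer. Thus the rationality hypothesis of [13], which is unnecessary for convergence, does affect the rate. Theorem 6 treats two-term certificates for all problems. It identifies the halfspaces that level $p$ can use, and it gives a level bound of optimal order that is free of denominators. We know of no earlier result that connects either hierarchy with Diophantine approximation.

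The closest analogue is in probability. Breuillard [3] proved local limit theorems under Diophantine conditions. Bobkov [2] showed that the central limit theorem for steps $\pm1,\pm\theta$ has convergence exponent $1/2+1/(2\omega(\theta))$. Our treatment of characteristic functions near their almost-periods follows this literature. The dual description of SAGE is from [10]; see also [7, Section 2.2]. Conditioning on a noisy observation, as in Section 5.5, is the idea behind Eldan's stochastic localization in the form given in [8].

## 3 Background and Notations

### 3.1 Notations

Throughout, $\mathcal X\subset\mathbb R^n$ is nonempty, compact and convex, with support function $\sigma_{\mathcal X}(\alpha)=\max_{x\in\mathcal X}\alpha\cdot x$. The Euclidean norm is $|\cdot|$. We fix distinct exponents $a_0=0,a_1,\dots,a_d\in\mathbb R^n$ and write
$$f(x)=\sum_{j=0}^d c_je^{a_j\cdot x},\qquad w(x)=\sum_{j=0}^d e^{a_j\cdot x},\qquad f^*=\min_{\mathcal X}f .$$
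Coefficients may be zero. The matrix $A$ has rows $a_1,\dots,a_d$. The letters $C$ and $\kappa$ denote positive constants, independent of $p$, that may change from line to line.

Put $N=p+1$. For $y\in\mathbb R^d$ let $y_0=1-\sum_{j\ge1} y_j$. For $k\in\mathbb Z^d$ let $k_0=N-\sum_{j\ge1} k_j$ and $M(k)=N!/(k_0!\cdots k_d!)$, with $M(k)=0$ if an entry is negative. The multinomial theorem gives
$$w^N=\sum_k M(k)e^{k\cdot Ax},\qquad w^pe^{a_j\cdot x}=\sum_k M(k)\frac{k_j}{N}e^{k\cdot Ax}.\tag{1}$$

### 3.2 SAGE and Binomial Hierarchies

**Definition 1.** A signomial belongs to $\mathrm{SAGE}(\mathcal X)$ if it is a finite sum of signomials that are nonnegative on $\mathcal X$ and have at most one negative term each. It belongs to $\mathrm{BIN}(\mathcal X)$ if the summands can be chosen with at most two terms each.

The cone $\mathrm{BIN}(\mathcal X)$ is generated by the functions $e^{\alpha\cdot x}$ and $e^{\sigma_{\mathcal X}(\beta-\alpha)}e^{\alpha\cdot x}-e^{\beta\cdot x}$. The certificate constructed in [13, Section 5.4] belongs to it.

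**Definition 2.** The bounds at level $p$ are
$$f^{(p)}_{\rm SAGE}=\sup\{\lambda: w^p(f-\lambda)\in\mathrm{SAGE}(\mathcal X)\},\qquad f^{(p)}_{\rm BIN}=\sup\{\lambda: w^p(f-\lambda)\in\mathrm{BIN}(\mathcal X)\}.$$

Call $\phi:\mathbb R^n\to\mathbb R$ *admissible* if $\phi(\beta)-\phi(\alpha)\le\sigma_{\mathcal X}(\beta-\alpha)$ for all $\alpha,\beta$. A convex function is admissible exactly when its subgradients lie in $\mathcal X$. Let $L_\phi$ be the linear functional on signomials with $L_\phi(e^{\alpha\cdot x})=e^{\phi(\alpha)}$.

**Lemma 3.** *The bound $f^{(p)}_{\rm BIN}$ is the infimum of $L_\phi(w^pf)/L_\phi(w^p)$ over admissible $\phi$. The bound $f^{(p)}_{\rm SAGE}$ is the infimum over convex admissible $\phi$.*

*Proof.* For admissible $\phi$, the functional $L_\phi$ is nonnegative on the generators of $\mathrm{BIN}(\mathcal X)$. Suppose that $\phi$ is also convex. Let $g\ge0$ on $\mathcal X$ have no negative coefficient except possibly at $\beta$, and let $x\in\partial\phi(\beta)$. Then $L_\phi(g)\ge e^{\phi(\beta)-\beta\cdot x}g(x)\ge0$. Hence each bound is at most the stated infimum.

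Conversely, let $E$ be the support of $w^N$. Let $v\in\mathbb R^E$ be a nonzero functional that is nonnegative on all permitted summands supported in $E$. Then $0\le v_\beta\le e^{\sigma_{\mathcal X}(\beta-\alpha)}v_\alpha$, so $v>0$. McShane's formula $\phi(\gamma)=\min_{\alpha\in E}[\log v_\alpha+\sigma_{\mathcal X}(\gamma-\alpha)]$ extends $\log v$ to an admissible function.

In the SAGE case, fix $\beta\in E$. The vector $(v_\alpha/v_\beta)_{\alpha\ne\beta}$ lies in the closed convex set of vectors that dominate $(e^{(\alpha-\beta)\cdot x})_{\alpha\neq\beta}$ for some $x\in\mathcal X$. Otherwise a separating hyperplane would give a permitted summand on which $v$ is negative. Choose such a point $x_\beta$. Then $\phi(\gamma)=\max_\beta[\log v_\beta+(\gamma-\beta)\cdot x_\beta]$ is a convex admissible extension of $\log v$.

If $\lambda$ is below the infimum, every such $v$ is therefore strictly positive on $w^p(f-\lambda)$. By separation, $w^p(f-\lambda)$ has a certificate. ∎

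The certificate just obtained is supported in $E$, so Definition 2 agrees with the hierarchy of [13].

### 3.3 Diophantine Approximation

**Definition 4.** For $\theta\in\mathbb R^n$ and $q\in\mathbb Z^n$, let $\delta_q=\operatorname{dist}(\theta\cdot q,\mathbb Z)$. If $1,\theta_1,\dots,\theta_n$ are linearly independent over $\mathbb Q$, the *Diophantine exponent* $\omega(\theta)$ is the supremum of the numbers $\omega'$ such that $\delta_q\le|q|^{-\omega'}$ for infinitely many $q$. The vector $\theta$ is *badly approximable* if $\delta_q\ge\kappa|q|^{-n}$ for all $q\ne0$.

The following facts are classical [12]. By Dirichlet's theorem, for each integer $Q\ge1$ there is $q\neq0$ with $\|q\|_\infty\le Q$ and $\delta_q\le Q^{-n}$. Hence $\omega(\theta)\ge n$. Equality holds for almost every $\theta$ and, by the theorems of Roth and Schmidt, for algebraic $\theta$. The vector with entries $\theta_i=2^{i/(n+1)}$ is badly approximable. For $n=1$, every value in $[1,\infty]$ occurs, and $\omega=\infty$ characterizes the Liouville numbers.

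The *convergence exponent* of a sequence $\varepsilon_p>0$ is the supremum of the numbers $b$ such that $\varepsilon_p=O(p^{-b})$.

### 3.4 A Toy Example

For $1<\theta<2$ and $r\ge1$, consider on $\mathcal X=[-1,1]$ the signomial
$$f_{\theta,r}(x)=e^{\theta x}-\sum_{j=0}^{2r-1}\binom{\theta}{j}(e^x-1)^j ,$$
with exponents $0,1,\dots,2r-1,\theta$. Since $\binom{\theta}{2r}>0$, Taylor's theorem places $f_{\theta,r}$ between two positive multiples of $x^{2r}$. For $r=1$, its nonnegativity is Bernoulli's inequality. The results below give these convergence exponents.

| $\theta$ | Binomial hierarchy, $r=1$ | SAGE hierarchy, $r=3$ |
|---|---|---|
| rational | $1$ | $3$ |
| algebraic irrational | $1$ | $5/2$ |
| $\omega(\theta)=\omega$ | $1/2+1/(2\omega)$ | $3/2+1/\omega$ |
| Liouville | $1/2$ | $3/2$ |

In particular, every number in $[3/2,5/2]$ is the SAGE convergence exponent of a univariate signomial with seven terms.

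## 4 The Main Results

**Theorem 5.** *Assume the following.*

*(a) One exponent, $\theta$, has a nonzero coefficient. All other exponents lie in $\mathbb Z^n$, and they include $0$ and the standard basis vectors.*

*(b) For some interior point $x^*$ of $\mathcal X$ and some integer $r\ge2$, the function $f-f^*$ lies between two positive multiples of $|x-x^*|^{2r}$ on $\mathcal X$.*

*Then $\varepsilon_p=f^*-f^{(p)}_{\rm SAGE}$ is $O(p^{-3/2})$. Moreover:*

1. *If $\theta\in\mathbb Q^n$, then $\varepsilon_p=\Theta(p^{-r})$.*
2. *If $1,\theta_1,\dots,\theta_n$ are linearly independent over $\mathbb Q$, the convergence exponent of $\varepsilon_p$ is*
$$\min\Big\{r,\ \frac32+\frac1{\omega(\theta)}\Big\}.$$
3. *If $\theta$ is badly approximable, then $\varepsilon_p=\Theta(p^{-\min\{r,\,3/2+1/n\}})$.*

Such problems exist on $[-1,1]^n$ for all $r\geq 2$ and $\theta\notin\mathbb Z^n$. With $t_i=e^{x_i}$, subtract from $\prod_i t_i^{\theta_i}$ its Taylor polynomial of degree $2r-1$ at $(1,\dots,1)$, and add a large multiple of $\sum_i(t_i-1)^{2r}$. For $n\ge3$, every $\theta$ covered by part 2 gives a smaller convergence exponent than a rational $\theta$, even when $r=2$.

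The theorem also applies under the hypotheses of [13]. Replace $e^{\theta\cdot x}$ by $e^{x_{n+1}}$, and replace $\mathcal X$ by $\{(x,\theta\cdot x):x\in\mathcal X\}$. All exponents are now integral. The admissible functions become $\phi(\alpha+\alpha_{n+1}\theta)$, so the bounds are unchanged by Lemma 3. In this form, $\theta$ describes the normal of a linear constraint.

For the second result, let $Y=A\mathcal X\subset\mathbb R^d$, with support function $\sigma$. For $H\ge1$, define
$$Y_H=\{z\in\mathbb R^d: m\cdot z\le\sigma(m)\text{ for all }m\in\mathbb Z^d\text{ with }|m|\le H\},\qquad f_H=\min_{z\in Y_H}\Big(c_0+\sum_{j=1}^dc_je^{z_j}\Big).$$
Thus $f_H$ is the exact minimum when only the rational halfspaces of height at most $H$ are retained.

**Theorem 6.** *Let the exponents be arbitrary real vectors. Suppose that $Y\subset[-\rho,\rho]^d$ and $\sum_j|c_j|\le1$. There are constants $C,\kappa>0$, depending only on $d$ and $\rho$, such that for all $p,H\ge1$,*
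$$f_H-C\Big(\frac1p+H^{d-1}e^{-\kappa p/H^2}\Big)\ \le\ f^{(p)}_{\rm BIN}\ \le\ f_H+Ce^{-\kappa H^2/p},\tag{2}$$
*and*
$$f^*-f^{(p)}_{\rm BIN}\le Cp^{-1/2}.\tag{3}$$

For large $p$ and suitable constants, (2) gives
$$f_{\kappa\sqrt{p/\log p}}-C/p\ \le\ f^{(p)}_{\rm BIN}\ \le\ f_{C\sqrt{p\log p}}+C/p .$$
Level $p$ contains binomials of height proportional to $p$, but it gains only what the halfspaces of height about $\sqrt p$ provide. By (3), if $f^*>0$, a certificate of the form constructed in [13] exists at a level $O((f^*)^{-2})$, with no dependence on denominators. The next corollary shows that this order is optimal, and that the term $1/p$ in (2) is needed.

**Corollary 7.**

1. *If $A$ is rational and $\mathcal X$ is a polytope defined by inequalities with rational normals, then $f^*-f^{(p)}_{\rm BIN}=O(1/p)$.*
2. *Let $f=e^{\theta x}-\theta e^x+\theta-1$ on $[-1,1]$, where $1<\theta<2$. The error $f^*-f^{(p)}_{\rm BIN}$ is $\Theta(1/p)$ for rational $\theta$. For irrational $\theta$, its convergence exponent is $1/2+1/(2\omega(\theta))$.*
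3. *The supremum of that error over rational $\theta\in(1,2)$ is $\Theta(p^{-1/2})$.*

The signomial in part 2 has one negative term, so its SAGE bound is exact at level zero.

## 5 Proof of the Main Results

We first bound the complex values of a certified signomial by its real values. When $\delta_q$ is small, $2\pi iq$ is almost a period of $w$, and this forces a lower bound on the error. The matching upper bound in Theorem 5 comes from Fourier analysis of the coefficients of $w^pf$ in windows of radius $\sqrt N$.

For Theorem 6, we turn a point of $Y_H$ into an admissible function. In the other direction, we turn an admissible function into a random point close to $Y_H$.

### 5.1 Real Values to Complex Values

**Lemma 8.** *Let $u$ be a unit vector, let $s,t>0$, and suppose that $x\pm su\in\mathcal X$.*

1. *If $g\in\mathrm{BIN}(\mathcal X)$, then $|g(x+itu)|\le(1+t/s)\,g(x)$.*
2. *If $g\in\mathrm{SAGE}(\mathcal X)$ and $t\ge s$, then*
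$$|g(x+itu)|\le\frac{4t^2}{s^2}\Big(g(x)+\frac{g(x+su)+g(x-su)}2\Big).$$

*Proof.* For part 1 it suffices to treat the generators, and monomials are immediate. For a binomial generator, $g(x+\zeta u)=e^{\beta\cdot(x+\zeta u)}(be^{\gamma\zeta}-1)$ with real $b,\gamma$. Nonnegativity at $\zeta=\pm s$ gives $b\ge e^{s|\gamma|}\ge1+s|\gamma|$. Hence
$$|be^{i\gamma t}-1|\le b-1+t|\gamma|\le(1+t/s)(b-1).$$

For part 2, put $T=t/s\ge1$, fix $\vartheta\in\mathbb R$, and let
$$V(\zeta)=1+\cosh\zeta+\frac{\cos(T\zeta+\vartheta)}{4T^2}.$$
Then $|V'|\le|\sinh\zeta|+\frac14\le V$, and
$$VV''-V'^2\ge\big(\cosh\zeta+\tfrac34\big)\big(\cosh\zeta-\tfrac14\big)-\big(|\sinh\zeta|+\tfrac14\big)^2\ge\tfrac34 .$$
So $\phi(\alpha)=\alpha\cdot x+\log V(s\,\alpha\cdot u)$ is convex, with gradients in the segment $[x-su,x+su]$. By the proof of Lemma 3,
$$0\le L_\phi(g)=g(x)+\frac{g(x+su)+g(x-su)}2+\frac{\operatorname{Re}\big(e^{i\vartheta}g(x+itu)\big)}{4T^2}.$$
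Minimize over $\vartheta$. ∎

### 5.2 Rational Approximations to Lower Bounds

Assume (a) and (b), and let $p$ be large. Put
$$W(x)=\frac{w(x)}{w(x^*)}\exp\big(-\nabla\log w(x^*)\cdot(x-x^*)\big).$$
For real $x$ we have $W(x)\le e^{C|x-x^*|^2}$. For a unit vector $u$ we have $1-Ct^2\le|W(x^*+itu)|\le1$.

Multiplication by a monomial preserves $\mathrm{SAGE}(\mathcal X)$. Thus Lemma 8 applies to $W^p(f-f^*+\varepsilon)$ for every $\varepsilon>\varepsilon_p$. For $0<s\le\min\{t,p^{-1/2}\}$, it yields
$$|W(x^*+itu)|^p\,|f(x^*+itu)-f^*|\le C\frac{t^2}{s^2}\big(\varepsilon_p+s^{2r}\big).\tag{4}$$

First fix $u$, and take $t=p^{-1/2}$ and $s=\gamma t$ with $0<\gamma\le1$. By (b), the entire function $\zeta\mapsto f(x^*+\zeta u)-f^*$ vanishes to order exactly $2r$ at zero. Hence (4) gives $\kappa\gamma^2p^{-r}\le\varepsilon_p+\gamma^{2r}p^{-r}$, with $\kappa$ independent of $\gamma$. Since $r\ge2$, a small fixed $\gamma$ gives
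$$\varepsilon_p\ge\kappa p^{-r}.\tag{5}$$

Next take $tu=2\pi q$ and $s=p^{-1/2}$, where $q\in\mathbb Z^n\setminus\{0\}$. Only the term with exponent $\theta$ changes under this imaginary translation. Therefore
$$|W(x^*+2\pi iq)|\ge\cos(\pi\delta_q),\qquad |f(x^*+2\pi iq)-f^*|\ge\kappa\delta_q.$$
Combining (4) and (5), we obtain
$$\varepsilon_p\ge\frac{\kappa\,\delta_q}{p|q|^2}\qquad\text{whenever }\delta_q\le p^{-1/2}.\tag{6}$$

In part 2 of Theorem 5, let $0<\omega'<\omega(\theta)$. Infinitely many $q$ satisfy $0<\delta_q\le|q|^{-\omega'}$. At the levels $p=\lfloor\delta_q^{-2}\rfloor$, inequality (6) gives $\varepsilon_p\ge\kappa p^{-3/2-1/\omega'}$.

In part 3, apply Dirichlet's theorem with $Q=\lceil p^{1/(2n)}\rceil$. It gives $q$ with $|q|\le Cp^{1/(2n)}$ and $\kappa p^{-1/2}\le\delta_q\le p^{-1/2}$. So $\varepsilon_p\ge\kappa p^{-3/2-1/n}$ for all large $p$. This proves all the lower bounds in Theorem 5.

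### 5.3 Diophantine Conditions to Upper Bounds

**Proposition 9.** *Under (a) and (b), we have $\varepsilon_p\le C(p^{-r}+h^2p^{-3/2})$ for large $p$ in each of these cases:*

- *(I) $\theta$ is arbitrary, and $h=1$.*
- *(II) $\delta_q\ge\kappa|q|^{-\omega'}$ for some $\omega'\ge1$ and all $q\ne0$, and $h=p^{-1/(2\omega')}$.*
- *(III) $\theta$ is rational, and $h=0$.*

Case (II) applies to every $\omega'>\omega(\theta)$, and to $\omega'=n$ when $\theta$ is badly approximable. Case (I) covers $\omega(\theta)=\infty$. The proposition therefore completes the proof of Theorem 5.

To prove it, assume $f^*=0$. Choose a compact convex neighborhood $\mathcal X'$ of $\mathcal X$ on which the two-sided estimate in (b) still holds. This is possible because $f>0$ on the boundary of $\mathcal X$. Fix a convex admissible $\phi$, which we may take to be smooth by mollification, and put $v=e^\phi$. All constants below are uniform in $\phi$ and in $x\in\mathcal X'$.

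Let $\mu$ and $\nu$ be the finitely supported measures on $\mathbb R^n$ whose atoms are the coefficients of $w^N$ and $w^pf$. By (1), $|\nu|\le C\mu$. For $x\in\mathcal X'$, put
$$dP_x(\alpha)=\frac{e^{\alpha\cdot x}}{w(x)^N}\,d\mu(\alpha),\qquad dQ_x(\alpha)=\frac{e^{\alpha\cdot x}}{w(x)^N}\Big(d\nu(\alpha)-\frac{f(x)}{w(x)}\,d\mu(\alpha)\Big).$$
Then $P_x$ is the law of a sum of $N$ independent vectors, each equal to $a_j$ with probability $b_j=e^{a_j\cdot x}/w(x)\ge\kappa$. Its mean is $\beta(x)=N\nabla\log w(x)$.

Fix a smooth radial probability density $\chi$ that is positive exactly on the open unit ball. Write $K_h=h^{-n}\chi(\cdot/h)$ for $h>0$, and $\chi_\beta=\chi((\cdot-\beta)/\sqrt N)$.

#### 5.3.1 Fourier Estimates

Write $t=2\pi q+\xi$ with $q\in\mathbb Z^n$ and $\xi\in[-\pi,\pi]^n$. Let $\varphi(t)=\sum_jb_je^{ia_j\cdot t}$. Since $a_0=0$, we have $1-|\varphi(t)|^2\ge\kappa\sum_j(1-\cos(a_j\cdot t))$. The unit vectors and $\theta$ are among the exponents, so
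$$|\varphi(t)|\le\exp\big(-\kappa(|\xi|^2+\delta_q^2)\big).\tag{7}$$
The Fourier transform of $Q_x$ is
$$\widehat Q_x(t)=\varphi(t)^p\,\frac{f(x+it)-f(x)\varphi(t)}{w(x)}.$$
The numerator is $O(|\xi|+\delta_q)$, because each $e^{ia_j\cdot t}-1$ is. For bounded $t$, it is also $O\big(|t|(|x-x^*|+|t|)^{2r-1}\big)$, because the Taylor series of $f$ at $x^*$ starts in degree $2r$. Define
$$e(x)=N^{-1/2}\big(|x-x^*|+N^{-1/2}\big)^{2r-1}.$$
Integrating over $\xi\in[-\pi,\pi]^n$ and using (7) gives
$$\int|\widehat Q_x(\xi)|\,d\xi\le CN^{-n/2}e(x),\qquad \int|\widehat Q_x(2\pi q+\xi)|\,d\xi\le CN^{-(n+1)/2}e^{-\kappa p\delta_q^2}.\tag{8}$$

In cases (I) and (II), for any fixed $\kappa>0$ and $l\in\{0,2\}$,
$$\sum_{q\ne0}|q|^{-l}(1+h|q|)^{-n-1}e^{-\kappa p\delta_q^2}\le Ch^l.\tag{9}$$
This is immediate in case (I). In case (II), consider the set $\{q:\delta_q\le jp^{-1/2}\}$ for an integer $j\ge1$. It contains $0$, and its points are at least $\kappa/(jh)$ apart, since $\delta_{q-q'}\le\delta_q+\delta_{q'}$. Hence the terms with $j-1\le\sqrt p\,\delta_q<j$ contribute at most $C(jh)^lj^ne^{-\kappa(j-1)^2}$. Summing over $j$ proves (9).

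In the same two cases, every ball $B$ of radius $h$ satisfies
$$|Q_x|(B)\le Ch^nN^{-(n+1)/2}.\tag{10}$$
To see this, first use (7) and (9) to get
$$P_x(B)\le Ch^n\|P_x*K_{2h}\|_\infty\le Ch^n\int|\varphi(t)|^N(1+h|t|)^{-n-1}dt\le Ch^nN^{-n/2}.$$
This estimate holds for any step probabilities that are bounded below. By (1), $Q_x$ is the image under $k\mapsto A^\top k$ of the multinomial law weighted by $\sum_{j=0}^dc_j(k_j/N-b_j)$. Moreover,
$$|k_j/N-b_j|\le N^{-1/2}\sum_{\pm}e^{\pm(k_j-Nb_j)/\sqrt N}.$$
Weighting the multinomial law by one of these exponentials gives a multiple of another multinomial law, whose probabilities are still bounded below. By Hoeffding's lemma the multiple is at most $e^{1/8}$. This proves (10).

#### 5.3.2 The Estimate in One Window

**Lemma 10.** *For $x\in\mathcal X'$, $\beta=\beta(x)$ and large $N$,*
$$\Big|\int\chi_\beta v\,d\nu-\frac{f(x)}{w(x)}\int\chi_\beta v\,d\mu\Big|\le C\big(e(x)+h^2N^{-3/2}\big)\int_{|\alpha-\beta|\le4\sqrt N}v\,d\mu .$$

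*Proof.* The function $u(\alpha)=v(\alpha)e^{-\alpha\cdot x}$ is positive and convex. Let $B_j$ be the closed ball with center $\beta$ and radius $j\sqrt N$, and let $\Lambda=\max_{B_3}u$.

By convexity, $u\ge\Lambda$ on a halfspace whose boundary contains a maximizer. That halfspace contains a ball of radius $\sqrt N/2$ inside $B_4$. The steps of $P_x$ are bounded and have uniformly positive definite covariance. By the multivariate Berry–Esseen theorem [1], the probability of a ball differs from its Gaussian approximation by $O(N^{-1/2})$. Our ball therefore has probability at least $\kappa$, and $\Lambda\le C\int_{B_4}u\,dP_x$. It suffices to prove
$$\Big|\int\chi_\beta u\,dQ_x\Big|\le C\Lambda\big(e(x)+h^2N^{-3/2}\big).\tag{11}$$

In case (III), the exponents generate a lattice $\Gamma$. We have $|\varphi|=1$ only on $2\pi\Gamma^*$, where $\Gamma^*$ is the dual lattice. By (7) near zero and compactness elsewhere, $|\varphi(t)|\le e^{-\kappa|t|^2}$ on the Voronoi cell of $2\pi\Gamma^*$. Fourier inversion on $\Gamma$, with the calculation in (8), bounds each atom of $|Q_x|$ by $CN^{-n/2}e(x)$. Since $B_1$ contains $O(N^{n/2})$ lattice points, (11) follows.

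Now consider cases (I) and (II). Convexity gives $|\nabla u|\le\Lambda/\sqrt N$ on $B_2$. By the divergence theorem,
$$\int_{B_2}\Delta u\le C\Lambda N^{n/2-1}.\tag{12}$$
Each second partial derivative of $u$ is bounded in absolute value by $\Delta u$. We split $u$ into $u_h=u*K_h$ and $u-u_h$.

Let $U=\chi_\beta u_h$. Then $\|U\|_1\le C\Lambda N^{n/2}$. By (12) and the product rule, its derivatives of order $j$, for $2\le j\le n+3$, have $L^1$ norm at most $C\Lambda N^{n/2-1}h^{2-j}$. Consequently
$$|\widehat U(t)|\le C\Lambda N^{n/2}\min\big\{1,\ N^{-1}|t|^{-2}(1+h|t|)^{-n-1}\big\}.$$
Fourier inversion gives $|\int U\,dQ_x|\le C\int|\widehat U||\widehat Q_x|$. By (8), the cell $q=0$ contributes at most $C\Lambda e(x)$. By (8) and (9), the other cells contribute at most $C\Lambda h^2N^{-3/2}$.

For the remainder, let $m(s)$ be the mean of $u$ on the sphere of radius $s$ about $\alpha$. This function is convex and nondecreasing for $s\geq 0$, so
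$$0\le u_h(\alpha)-u(\alpha)\le m(h)-m(0)\le hm'(h)\le Ch^{2-n}\int_{|\gamma-\alpha|\le h}\Delta u(\gamma)\,d\gamma .$$
Fubini's theorem, (10) and (12) now give $\int\chi_\beta|u_h-u|\,d|Q_x|\le C\Lambda h^2N^{-3/2}$. This proves (11). ∎

#### 5.3.3 Summing the Windows

*Proof of Proposition 9.* The Hessian of $\log w$ is positive definite. Thus $\nabla\log w$ is an open map and is bi-Lipschitz on $\mathcal X'$. Let $D=\beta(\mathcal X')$. Call $\alpha$ *central* if the ball of radius $4\sqrt N$ about $\alpha$ lies in $D$. For large $N$, every noncentral point is at distance at least $\kappa N$ from $\beta(\mathcal X)$.

Put $Z=\int v\,d\mu$. For a noncentral atom $\alpha$, let $x=\nabla\phi(\alpha)\in\mathcal X$. Convexity gives $Z\ge v(\alpha)e^{-\alpha\cdot x}w(x)^N$. By Hoeffding's inequality,
$$v(\alpha)\mu(\{\alpha\})/Z\le P_x(\{\alpha\})\le Ce^{-\kappa N}.$$
There are at most $(N+1)^d$ atoms. Hence the noncentral points have mass at most $Ce^{-\kappa N}Z$ under both $v\mu$ and $v|\nu|$.

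Integrate the lower estimate from Lemma 10 over $\beta\in D$ against $N^{-n/2}d\beta$. The result has the form $\int\Psi v\,d\nu\ge\int\Xi v\,d\mu$. Here $0\le\Psi\le1$, with $\Psi=1$ at central points, and $\Xi\ge-C$.

At a central point $\alpha=\beta(x)$, only windows $\beta(x')$ with $|x'-x|\le CN^{-1/2}$ contribute. Write $|x-x^*|=sN^{-1/2}$. Then (b) gives
$$\Xi(\alpha)\ge N^{-r}\big[\kappa(s-C)_+^{2r}-C(s+1)^{2r-1}\big]-Ch^2N^{-3/2}.$$
The bracket is bounded below for $s\ge0$. Therefore
$$L_\phi(w^pf)=\int v\,d\nu\ge-C\big(N^{-r}+h^2N^{-3/2}\big)Z .$$
Admissibility gives $Z=L_\phi(w^{p+1})\le CL_\phi(w^p)$. Lemma 3 finishes the proof. ∎

### 5.4 Rational Halfspaces to Admissible Functions

We turn to Theorem 6. In Sections 5.4 and 5.5 and in the Appendix, constants depend only on $d$ and $\rho$.

For admissible $\phi$, now write $v(k)=e^{\phi(A^\top k)}$ for $k\in\mathbb Z^d$. Then
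$$v(k+m)\le e^{\sigma(m)}v(k)\qquad(k,m\in\mathbb Z^d).\tag{13}$$
Let $\bar y$ be the mean of $k/N$ under the law proportional to $M(k)v(k)$. By (1),
$$\frac{L_\phi(w^pf)}{L_\phi(w^p)}=\Phi(\bar y),\qquad\text{where }\ \Phi(y)=\frac1{y_0}\sum_{j=0}^dc_jy_j .$$
Define $S:\mathbb R^d\to\mathbb R^d$ by $S_j(z)=e^{z_j}/(1+\sum_ie^{z_i})$. Then $\Phi(S(z))=c_0+\sum_{j\geq1} c_je^{z_j}$. As $\Phi$ is linear-fractional, its minimum on $\operatorname{conv}S(Y_H)$ is $f_H$, and its minimum on $\operatorname{conv}S(Y)$ is $f^*$.

We have $Y_H\subset[-\rho,\rho]^d$, and admissibility gives $\bar y_j\le e^\rho\bar y_0$. So $\bar y$ and both convex hulls lie in the part of the simplex where $y_0\ge1/(1+de^\rho)$. On that part, $\Phi$ is bounded by $C$ and is $C$-Lipschitz. In particular, the assertions of Theorem 6 hold, after enlarging $C$, whenever their error terms exceed a fixed positive constant.

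The first estimate below is a Hoffman-type error bound for integer normals.

**Lemma 11.** *Let $H\geq1$ and $t\ge0$. Suppose that $m\cdot z\le\sigma(m)+t$ for all $m\in\mathbb Z^d$ with $|m|\le H$. Then*
$$\operatorname{dist}(z,Y_H)\le dH^{d-1}t,\qquad\operatorname{dist}(z,Y)\le C(1+t)/H .$$

*Proof.* Let $z'$ be the projection of $z$ onto $Y_H$. Write $z-z'=\sum_i\lambda_im_i$ with $\lambda_i\ge0$, where the $m_i$ are linearly independent normals active at $z'$. Their Gram determinant is a positive integer. By Hadamard's inequality, each $m_i$ is at distance at least $H^{1-d}$ from the span of the others. Hence $\lambda_i\le H^{d-1}|z-z'|$. Since $|z-z'|^2\le t\sum_i\lambda_i$, the first estimate follows.

The normals $\pm e_j$ give $\|z\|_\infty\le\rho+t$, which proves the second estimate when $H\le2\sqrt d$. Otherwise, for a unit vector $u$, choose $m\in\mathbb Z^d$ within $\sqrt d$ of $Hu/2$. Then $|m|\le H$, and its constraint gives $\frac H2(u\cdot z-\sigma(u))\le C(1+t)$. Maximize over $u$. ∎

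*Proof of the upper inequality in (2).* We may assume $H\ge\max\{\sqrt N,\sqrt d\}$. Let $z\in Y_H$ attain $f_H$. Let $B$ be the set of lattice points within distance $H/2$ of $NS(z)$. The function
$$\phi(\alpha)=\max_{k'\in B}\big[k'\cdot z-\sigma_{\mathcal X}(A^\top k'-\alpha)\big]$$
is admissible, by subadditivity of $\sigma_{\mathcal X}$. We have $v(k)=e^{k\cdot z+g(k)}$, where
$$g(k)=\max_{k'\in B}\big[(k'-k)\cdot z-\sigma(k'-k)\big].$$
Since $z\in Y_H$, the function $g$ vanishes on $B$. Lemma 11 gives $\operatorname{dist}(z,Y)\le C/H$, so $g(k)\le C(1+|k-NS(z)|/H)$ everywhere.

Let $\mathbb P$ be the multinomial law with mean $NS(z)$. Hoeffding's inequality gives $\mathbb P(|k-NS(z)|\ge s)\le2de^{-2s^2/(dN)}$. Thus $\mathbb E e^{2g}\le C$, and by Cauchy–Schwarz,
$$\mathbb E|e^g-1|\le C\,\mathbb P(k\notin B)^{1/2}\le Ce^{-\kappa H^2/N}.$$
The law proportional to $Mv$ is the normalization of $e^g\,\mathbb P$. Its $\ell^1$ distance from $\mathbb P$ is at most $2\,\mathbb E|e^g-1|$. Hence $|\bar y-S(z)|\le Ce^{-\kappa H^2/N}$, and Lemma 3 gives the inequality. ∎

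### 5.5 Admissible Functions to Rational Halfspaces

Fix any $v>0$ satisfying (13). We first treat Gaussian weights in place of $M$.

**Lemma 12.** *Let $b\in\mathbb R^d$ and $R\ge1$. Let $\bar k$ be the mean of the law on $\mathbb Z^d$ proportional to $v(k)e^{-|k-b|^2/(2R^2)}$. Then $z=(\bar k-b)/R^2$ satisfies*
$$m\cdot z\le\sigma(m)+Ce^{-2\pi^2R^2/|m|^2}\qquad(m\in\mathbb Z^d,\ 0<|m|\le R).$$

*Proof.* Condition on a coset $k'+\mathbb Zm$, and write $k=k'+jm$. Put $s=R/|m|\ge1$, and define $j_0\in\mathbb R$ by the identity
$$\frac{m\cdot(k-b)}{R^2}-\sigma(m)=\frac{j-j_0}{s^2}.$$
The conditional weight of $j$ is proportional to $e^{-(j-j_0)^2/(2s^2)}$ times $v(k'+jm)e^{-j\sigma(m)}$. The second factor is nonincreasing by (13), so removing it cannot lower the mean of $j$.

Without that factor, the mean of $(j-j_0)/s^2$ is $F'(j_0)/F(j_0)$, where by Poisson summation
$$F(a)=\sum_{j\in\mathbb Z}e^{-(j-a)^2/(2s^2)}=\sqrt{2\pi}\,s\Big(1+2\sum_{l\ge1}e^{-2\pi^2s^2l^2}\cos(2\pi la)\Big).$$
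Thus $|F'/F|\le Ce^{-2\pi^2s^2}$. Average over the cosets. ∎

The next lemma reduces multinomial weights to Gaussian ones. It is proved in the Appendix.

**Lemma 13.** *There is $\tau=\tau(d,\rho)>0$ with the following property. For $N\ge C$ and $R^2=\tau N$, there is a random center $b$ such that the point $z$ of Lemma 12 satisfies $|\mathbb E\,S(z)-\bar y|\le C/N$.*

*Proof of the lower inequality in (2) and of (3).* We may assume that $N$ is large and that $H\le R=\sqrt{\tau N}$. For every value of $b$, Lemmas 11 and 12 give
$$\operatorname{dist}(z,Y_H)\le CH^{d-1}e^{-\kappa N/H^2}.$$
Applied with height $R$, they also give $\operatorname{dist}(z,Y)\le C/\sqrt N$.

The map $S$ is Lipschitz. By Lemma 13, $\bar y$ is therefore within $C(N^{-1}+H^{d-1}e^{-\kappa N/H^2})$ of $\operatorname{conv}S(Y_H)$, and within $C/\sqrt N$ of $\operatorname{conv}S(Y)$. Apply $\Phi$ and take the infimum over $\phi$. This completes the proof of Theorem 6. ∎

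### 5.6 Proof of Corollary 7

In part 1, Fourier–Motzkin elimination describes $Y$ by finitely many inequalities with rational normals. So $Y=Y_H$ for some fixed $H$, and (2) applies after scaling $f$.

For parts 2 and 3, note that $f^*=f(0)=0$, and let $\epsilon_p=-f^{(p)}_{\rm BIN}$. Part 1 of Lemma 8, with $x=0$ and $s=1$, gives
$$|w(it)/3|^p\,|f(it)|\le(2+t)\,\epsilon_p .$$
The choice $t=p^{-1/2}$ gives $\epsilon_p\ge\kappa/p$ for large $p$. Together with part 1, this settles rational $\theta$.

The choice $t=2\pi q$ gives $\epsilon_p\ge\kappa\delta_q/q$ whenever $p\ge16$ and $\delta_q\le p^{-1/2}$, with $\kappa$ absolute. Take $\theta=3/2+1/(2\lceil\sqrt p\,\rceil)$ and $q=2$. Then $\epsilon_p\ge\kappa p^{-1/2}$, which with (3) proves part 3. For irrational $\theta$ and $0<\omega'<\omega(\theta)$, the levels chosen after (6) give $\epsilon_p\ge\kappa p^{-1/2-1/(2\omega')}$.

It remains to bound $\epsilon_p$ from above for irrational $\theta$. If $\omega(\theta)=\infty$, use (3). Otherwise let $\omega'>\omega(\theta)$ and $Q=\lfloor\sqrt p/\log p\rfloor$. Dirichlet's theorem gives integers $1\le q\le Q$ and $a$ with $|q\theta-a|\le1/Q$. Necessarily $q\ge\kappa Q^{1/\omega'}$.

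Here $Y=\{(x,\theta x):|x|\le1\}$, and the normals $\pm(-a,q)$ have length at most $4Q$. Every $z\in Y_{4Q}$ therefore has $|z_1|\le1$ and $|qz_2-az_1|\le1/Q$, so $|z_2-\theta z_1|\le2/(qQ)$. Since $f(z_1)\ge0$, we get $f_{4Q}\ge-C/(qQ)$. Now (2) gives $\epsilon_p\le C(p^{-1}+Q^{-1-1/\omega'})$. Letting $\omega'$ decrease to $\omega(\theta)$ proves part 2. ∎

## 6 Discussion and Future Work

For the certificates constructed in [13], Theorem 6 and Corollary 7 settle the worst-case order of the level, for fixed $d$ and $\rho$. A margin $\varepsilon$ costs a level of order $\varepsilon^{-1}$ on a fixed polytope with rational normals and rational exponents. The best bound that is uniform in the denominators has order $\varepsilon^{-2}$. Theorem 5 shows that general SAGE summands do not remove the dependence on arithmetic.

Theorem 5 concerns a degenerate interior minimizer with the same order of growth in all directions. It makes no claim about nondegenerate or boundary minimizers. With several irrational exponents, the terms of $f(x^*+2\pi iq)-f^*$ can cancel, and the rate may depend on the coefficients as well. We have not made the constants in Theorem 6 explicit in $d$ and $\rho$. Finally, both theorems concern the multiplier $w^p$, and it would be useful to know whether other multipliers can exploit halfspaces of height well beyond $\sqrt p$.

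## Appendix

**Proof of Lemma 13.** We approximate $M$ by a positive mixture of Gaussians with variance $\tau N$. Throughout, $y=k/N$.

*Step 1: extending the entropy.* Let $\mathcal K_0=S([-\rho,\rho]^d)$. Choose $\gamma>0$ such that $y_0,\dots,y_d\ge2\gamma$ on $\mathcal K_0$, and let $\mathcal K=\{y:y_0,\dots,y_d\ge\gamma\}$.

Choose a smooth $\psi:\mathbb R\to\mathbb R$ that equals $t\log t$ on $[\gamma,1]$. We require that $\psi''$ be positive, constant near $\pm\infty$, and at most $1/t$ on $(0,1]$. Then $\psi(t)\le t\log t$ on $[0,1]$. Put $J(y)=\sum_{j=0}^d\psi(y_j)$. Its derivatives of each order at least two are bounded, and for some $\tau>0$,
$$\kappa I\preceq\nabla^2J\preceq(2\tau)^{-1}I .$$
On $\mathcal K$ we have $S(\nabla J(y))=y$ and $\det\nabla^2J(y)=1/(y_0\cdots y_d)$. The entropy bound for multinomial coefficients gives $M(k)\le e^{-NJ(y)}$ for all $k$. For $y\in\mathcal K$, Stirling's formula gives
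$$M(k)=(2\pi N)^{-d/2}\det(\nabla^2J(y))^{1/2}e^{-NJ(y)}\big(1+O(1/N)\big).\tag{14}$$

*Step 2: the mixture.* For $\eta\in\mathbb R^d$, put $B_\eta=\tau^{-1}I-\nabla^2J(\eta)$ and
$$a(\eta)=(2\pi)^{-d}\big(\det\nabla^2J(\eta)\,\det B_\eta\big)^{1/2}.$$
The function $a$ is bounded above and away from zero, and it has bounded derivatives. Define
$$G(k,\eta)=a(\eta)\exp\Big(-N\Big[J(\eta)+\nabla J(\eta)\cdot(y-\eta)+\frac{|y-\eta|^2}{2\tau}\Big]\Big).$$
The bracket is at least $J(y)+|y-\eta|^2/(4\tau)$. Substitute $\eta=y+t/\sqrt N$. Taylor's theorem gives, uniformly in $y,t\in\mathbb R^d$,
$$e^{NJ(y)}G(k,\eta)=a(y)e^{-t^\top B_yt/2}\big(1+N^{-1/2}o_y(t)\big)+O\big(N^{-1}(1+|t|)^6e^{-|t|^2/(4\tau)}\big),$$
where $o_y$ is an odd polynomial of degree at most three with bounded coefficients.

Integrating in $t$ shows that $\widetilde M(k)=\int G(k,\eta)\,d\eta$ satisfies (14) for every $k\in\mathbb Z^d$. It also shows that, under the density $G(k,\cdot)/\widetilde M(k)$,
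$$\mathbb E[\eta-y\mid k]=O(1/N),\qquad\mathbb E\big[|\eta-y|^2\mid k\big]=O(1/N).\tag{15}$$

*Step 3: the tails.* Given $y=k/N$, let $y'$ minimize $J(y')+\rho\|y-y'\|_1$. Then $\nabla J(y')\in[-\rho,\rho]^d$ and $\nabla J(y')\cdot(y-y')=\rho\|y-y'\|_1$. Since $\nabla J$ is injective and maps $\mathcal K_0$ onto that cube, $y'\in\mathcal K_0$. Strong convexity gives
$$J(y)\ge J(y')+\rho\|y-y'\|_1+\kappa|y-y'|^2 .$$
Round $Ny'$ to a lattice point $k'$, which lies in $N\mathcal K$ for large $N$. By (13),
$$v(k)e^{-NJ(y)}\le C\,v(k')e^{-NJ(k'/N)}\,e^{-\kappa N\operatorname{dist}(y,\mathcal K_0)^2}.$$
Combine this with (14) at $k'$ and with $M,\widetilde M\le Ce^{-NJ}$. Under each of the laws proportional to $vM$ and $v\widetilde M$, the point $k$ then has probability at most $CN^{d/2}e^{-\kappa N\operatorname{dist}(y,\mathcal K_0)^2}$. Both laws therefore give the event $y\notin\mathcal K$ probability at most $Ce^{-\kappa N}$.

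On $\mathcal K$, the two laws agree up to a factor $1+O(1/N)$. The map $T=S\circ\nabla J$ is bounded and is the identity on $\mathcal K$. Hence, under the law proportional to $v\widetilde M$,
$$\mathbb E\,T(y)=\bar y+O(1/N).\tag{16}$$

*Step 4: conditioning.* Give $(k,\eta)$ the joint law proportional to $v(k)G(k,\eta)$. Conditionally on $\eta$, the law of $k$ is that of Lemma 12, with $R^2=\tau N$ and $b=N\eta-\tau N\nabla J(\eta)$. Thus
$$z=\nabla J(\eta)+\tau^{-1}\,\mathbb E[y-\eta\mid\eta].$$
The first and second derivatives of $S$ and $T$ are bounded. Taylor's theorem, Jensen's inequality and (15) give
$$\mathbb E\,S(z)=\mathbb E\,T(\eta)+\tau^{-1}\,\mathbb E\big[DS(\nabla J(\eta))(y-\eta)\big]+O(1/N).$$
By (15), $\mathbb E\,T(\eta)=\mathbb E\,T(y)+O(1/N)$. In the second term, replacing $DS(\nabla J(\eta))$ by $DS(\nabla J(y))$ costs $O(\mathbb E|y-\eta|^2)=O(1/N)$. After this replacement, conditioning on $k$ and using (15) shows that the term is itself $O(1/N)$. The lemma now follows from (16). ∎
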